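\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\G}{\mathcal G}
\newcommand{\NashGap}{\operatorname{NashGap}}
\newcommand{\WPNG}{\operatorname{WPNG}}
\newcommand{\PNG}{\operatorname{PNG}}

\title{A Short Proof of the Preference-Free Learning Guarantee\\ for Multi-Objective Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents with several objectives may have to gather data before anyone has decided how to weight those objectives. Lin, Tan, He and Wang proved that, in a finite multi-objective Markov game, $\tilde O(H^4S^2A/\epsilon^2)$ episodes of preference-free exploration give a model whose scalarized Nash equilibria are $\epsilon$-equilibria of the true game, for all preference profiles at once. We give a simpler proof of this theorem, for the same algorithm and with smaller constants. It consists of one concentration lemma, one backward induction and one telescoping sum. The induction compares the error of the final model directly with the values computed during exploration, so no auxiliary value function is needed. We also give a half-page proof of their characterization of Pareto-Nash equilibria by linear scalarization.
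\end{abstract}

\section{Introduction}

Markov games \cite{shapley,littman} describe agents whose decisions affect a common environment over time. In energy, transport and communication networks, each agent usually judges the outcome by several criteria, which leads to games with vector rewards \cite{roijers,radulescu}.

The weights on these criteria may arrive late. Two microgrids that share a power line each trade cost against emissions, and the price of emissions may be set after their operating data have been logged. The same data must then support an equilibrium computation for whatever weights are announced.

Lin, Tan, He and Wang \cite{lin} formalize this setting as a Multi-Objective Markov Game (MOMG). Their main learning theorem (Theorem~4.1 of \cite{lin}, stated in full as Theorem~F.5) says that one exploration phase serves all later preferences. Their proof introduces a clipped ``error envelope'' for each policy. One induction bounds the model error by the envelope, and another bounds the envelope by the exploration values. It also uses three separate deviation bounds, for rewards, for transitions and for a martingale along the whole run. We keep the familiar plan of optimism followed by a regret bound, and show that much of this apparatus can be removed.

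\textbf{One Induction, with No Auxiliary Recursion.} We place the exploration values between two Bellman backups under the \emph{true} transitions. The error of the final model satisfies the lower backup, including its clipping, since two values in $[0,H-h+1]$ differ by at most $H-h+1$. Hence the exploration value of every episode bounds that error directly. The upper backup telescopes along the observed trajectories.

\textbf{One Concentration Lemma.} We apply the Azuma--Hoeffding inequality to a finite list of scalar tests along the visits to a single state-action pair. Rewards and transitions are tested together, and the exploration value is one more test on the list. The rest of the proof is deterministic. It yields all the conclusions of the original theorem, with $256$ in place of $1568$ in the number of episodes.

\textbf{Scalarization by Separating a Cone.} The other principal result of \cite{lin} identifies Pareto-Nash equilibria with Nash equilibria of scalarized games. We prove its strong and weak forms together from classical ingredients, without building the occupancy polytope. This part is independent of the learning theorem.

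\textbf{Related work.} The algorithm and the theorems are due to \cite{lin}. The closest earlier argument is that of Kaufmann et al.\ \cite{kaufmann}, who build on Fiechter \cite{fiechter}. They bound the evaluation error of every policy by a clipped bonus value, and Lemma~\ref{lem:error} adapts their induction. Their bound concerns the model of the current episode, and their algorithm stops when it is small. Their analysis also needs a time-uniform Kullback--Leibler bound, Pinsker's inequality and a second concentration argument comparing visit counts with their expectations. Wang et al.\ \cite{wang} transfer bounds from earlier episodes to the final data by using that bonuses decrease, as do \cite{lin} and we. Both of those papers pass through an auxiliary value function for the final bonuses. Further sources are credited in Appendix~\ref{app:related}.

\section{Background and Preliminaries}

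\subsection{Multi-Objective Markov Games}

An MOMG $\G$ has $N$ players, $M$ objectives, horizon $H$, a set $\mathcal S$ of $S$ states with a fixed initial state $s_1$, and a set $\mathcal A=\prod_k\mathcal A_k$ of $A$ joint actions. If joint action $a$ is taken in state $s$ at step $h$, the next state has law $P_h(\cdot\mid s,a)$ and player $k$ has mean reward $\mathbf r_{k,h}(s,a)\in[0,1]^M$. We abbreviate $P_hf(s,a)=\sum_{s'}P_h(s'\mid s,a)f(s')$.

Policies are time-dependent, randomized and Markov, and a joint policy $\pi=(\pi_1,\dots,\pi_N)$ is their product. Let $\mathbf V_k^\pi\in\mathbb R^M$ be the expected total reward of player $k$ from $s_1$. The \emph{gain} of a deviation $\pi_k'$ is
\[
\mathbf d_k(\pi_k';\pi)=\mathbf V_k^{(\pi_k',\pi_{-k})}-\mathbf V_k^\pi .
\]
Let $\Delta_M$ be the probability simplex and $\Delta_M^\circ$ the set of its strictly positive points. A preference profile $\Lambda=(\lambda_1,\dots,\lambda_N)\in(\Delta_M)^N$ defines the scalarized game $\G_\Lambda$, with rewards $\lambda_k^\top\mathbf r_{k,h}$. Put
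\[
\NashGap_{\G_\Lambda}(\pi)=\max_k\sup_{\pi_k'}\lambda_k^\top\mathbf d_k(\pi_k';\pi).
\]
A policy is an $\epsilon$-NE of $\G_\Lambda$ if this gap is at most $\epsilon$, and a Nash equilibrium (NE) if it is zero.

\subsection{Standard Tools}\label{sec:tools}

The learning theorem needs one outside result, the Azuma--Hoeffding inequality \cite[Lemma~A.7]{cbl}. If $X_1,\dots,X_n$ are martingale differences and each $X_j$ lies in an interval of length $H$ determined by the past, then for $x>0$,
\begin{equation}\label{eq:azuma}
\Pr\bigl(|X_1+\dots+X_n|>x\bigr)\le2\exp\bigl(-2x^2/(nH^2)\bigr).
\end{equation}

The scalarization theorem uses three textbook facts. A finite-horizon Markov decision process (MDP) with finite state and action sets has a deterministic optimal Markov policy \cite[Chapter~4]{puterman}. A finitely generated convex cone is closed \cite[Theorem~19.1]{rock}. Finally, disjoint nonempty convex sets $K,C\subset\mathbb R^M$ admit $\mu\ne0$ with $\sup_{x\in K}\mu^\top x\le\inf_{y\in C}\mu^\top y$, and the inequality can be made strict if $K$ is closed and $C$ is compact \cite[Theorem~11.3 and Corollary~11.4.2]{rock}.

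\section{Solution Concepts and Scalarization}\label{sec:concepts}

\begin{definition}[PNE and WPNE \cite{lin}]
A joint policy is a \emph{Pareto-Nash Equilibrium} (PNE) if no player has a deviation whose gain is nonnegative and nonzero. It is a \emph{Weak Pareto-Nash Equilibrium} (WPNE) if no player has a deviation whose gain is positive in every coordinate.
\end{definition}

\begin{theorem}[Scalarization \cite{lin}]\label{thm:scalar}
In every finite MOMG,
\[
\operatorname{PNE}(\G)=\bigcup_{\Lambda\in(\Delta_M^\circ)^N}\operatorname{NE}(\G_\Lambda),
\qquad
\operatorname{WPNE}(\G)=\bigcup_{\Lambda\in(\Delta_M)^N}\operatorname{NE}(\G_\Lambda).
\]
\end{theorem}

\begin{proof}[Proof sketch (Appendix~\ref{app:scalar})]
The gains of a player's deterministic deviations generate a closed cone. It misses the simplex at a PNE and the open positive orthant at a WPNE. The normal of a separating hyperplane supplies the player's weights.
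\end{proof}

For learning, distance from equilibrium is measured by the weak Pareto-Nash gap
\[
\WPNG_\G(\pi)=\max_k\sup_{\pi_k'}\min_{i\in[M]}d_{k,i}(\pi_k';\pi),
\]
and an $\epsilon$-WPNE is a policy whose gap is at most $\epsilon$. The gap $\PNG$ of \cite{lin} has $\inf_{\lambda\in\Delta_M^\circ}\lambda^\top\mathbf d_k$ in place of $\min_id_{k,i}$. These two numbers are equal, and they are at most any weighted average of the coordinates. Thus, for every $\Lambda$,
\begin{equation}\label{eq:gaps}
\PNG_\G(\pi)=\WPNG_\G(\pi)\le\NashGap_{\G_\Lambda}(\pi).
\end{equation}

\section{Preference-Free Learning in MOMGs}\label{sec:learning}

The rewards and transitions are now unknown. A central learner plays $T$ episodes from $s_1$ and visits $(s_h^t,a_h^t)$ at step $h$ of episode $t$. Each visit to a triple $(h,s,a)$ returns an \emph{observation}: the next state and a reward vector in $[0,1]^M$ for each player. Given the past, its law depends only on the triple and agrees with $P_h$ and the means $\mathbf r_{k,h}$. Its components may be dependent.

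For $t\in[T+1]$, let $n_h^t(s,a)$, $\hat{\mathbf r}_{k,h}^t$ and $\hat P_h^t$ be the visit counts, mean rewards and transition frequencies of the episodes \emph{before} $t$. An unvisited triple is assigned zero reward and a uniform next state. The final model $\hat\G$ uses the estimates with $t=T+1$, and its values are written $\hat{\mathbf V}_k^\pi$. Algorithm~\ref{alg} is Algorithm~1 of \cite{lin} in this notation.

\begin{algorithm}[ht]
\caption{The two-phase algorithm of \cite{lin}}\label{alg}
\begin{algorithmic}[1]
\item[] \textbf{Phase 1: exploration.} Given $T\ge1$ and $\delta\in(0,1)$, put $L=\log(16NMSAH(T+1)/\delta)$.
\FOR{$t=1,\dots,T$}
\STATE $\bar V_{H+1}^t\leftarrow0$
\FOR{$h=H,\dots,1$, pointwise in $(s,a)$}
\STATE $\Psi_h^t\leftarrow\min\{1,\sqrt{2L/(n_h^t\vee1)}\}$ and $\Phi_h^t\leftarrow\min\{H,H\sqrt{2SL/(n_h^t\vee1)}\}$
\STATE $\bar Q_h^t\leftarrow\min\bigl\{H-h+1,\ \max\{\Phi_h^t/H,\Psi_h^t\}+\Phi_h^t+\hat P_h^t\bar V_{h+1}^t\bigr\}$
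\STATE $\bar V_h^t(s)\leftarrow\max_a\bar Q_h^t(s,a)$
\ENDFOR
\STATE Play one episode with $a_h^t\in\arg\max_a\bar Q_h^t(s_h^t,a)$, breaking ties by a fixed rule.
\ENDFOR
\item[] \textbf{Phase 2: planning.}
\STATE On a query $\Lambda\in(\Delta_M)^N$, return a Nash equilibrium of $\hat\G_\Lambda$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Run Algorithm~\ref{alg} and let $\gamma=\min_{t\in[T]}\bar V_1^t(s_1)$. With probability at least $1-\delta$,
\[
\gamma\le8H^2S\sqrt{AL/T},
\]
and the following hold together.
\begin{enumerate}
\item $|\lambda^\top(\mathbf V_k^\pi-\hat{\mathbf V}_k^\pi)|\le\gamma$ for all joint policies $\pi$, players $k$ and weights $\lambda\in\Delta_M$.
\item For all $\Lambda\in(\Delta_M)^N$ and $\alpha\ge0$, every $\alpha$-NE of $\hat\G_\Lambda$ is an $(\alpha+2\gamma)$-NE of $\G_\Lambda$ and an $(\alpha+2\gamma)$-WPNE of $\G$.
\item $|\WPNG_\G(\pi)-\WPNG_{\hat\G}(\pi)|\le2\gamma$ for all $\pi$, and likewise for $\PNG$.
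\end{enumerate}
In particular, if $T\ge256H^4S^2AL/\epsilon^2$, which holds for some $T=\tilde O(H^4S^2A/\epsilon^2)$, then on this event Phase~2 answers every query $\Lambda$ with an $\epsilon$-NE of $\G_\Lambda$ that is also an $\epsilon$-WPNE of $\G$.
\end{theorem}

\begin{proof}[Proof sketch (Appendix~\ref{app:learning})]
Let $w_h^t=H\sqrt{SL/(2(n_h^t\vee1))}$. Lemma~\ref{lem:conc} shows that every empirical Bellman backup is within $w_h^t$ of the true one. It follows that
\[
\min\{H-h+1,\ w_h^t+P_h\bar V_{h+1}^t\}\ \le\ \bar Q_h^t\ \le\ 5w_h^t+P_h\bar V_{h+1}^t .
\]
The left inequality makes each $\bar V^t$ a bound on the error of the final model (Lemma~\ref{lem:error}). The right inequality, summed over the visits to each triple, makes the average of $\bar V_1^t(s_1)$ small (Lemma~\ref{lem:sum}). The statements about gaps follow because a gain is a difference of two values.
\end{proof}

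\begin{remark}[Strength of the statement]
All claims hold on one event, so policies, preferences and equilibria may be selected after seeing the data. The value error in Theorem~F.5 of \cite{lin} is bounded by a quantity that is at least $8\sqrt2\,H^2S\sqrt{AL/T}$, so Theorem~\ref{thm:main} implies that theorem for every $T$.
\end{remark}

\section{Conclusion}

The preference-free guarantee of \cite{lin} follows from a single concentration lemma and the two sides of one Bellman inequality. Players and objectives serve only as a list of $NM$ scalar rewards, and preferences enter only in the last step. We have simplified the analysis and left the algorithm unchanged. It still explores centrally, needs a Nash solver, and has a sample bound proportional to the number of joint actions.

\appendix

\section{Related Works}\label{app:related}

\textbf{Reward-Free Exploration.} Jin et al.\ \cite{jin20} formulated the problem for MDPs. Liu et al.\ \cite{liu} treat Markov games, and Wu et al.\ \cite{wu} treat a single agent with linear preferences. For MDPs, a different algorithm needs only $\tilde O(H^3S^2A/\epsilon^2)$ episodes \cite{menard}, and this order is optimal for reward-free exploration \cite{ridel}.

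\textbf{Techniques for Optimistic Algorithms.} The union bound over $2^S$ two-valued functions in Lemma~\ref{lem:conc} is the device of \cite{weissman}, and it also appears in \cite{lin}. Running a martingale along the visits to one triple is familiar from the analysis of Q-learning \cite{jin18}. The telescoping and counting in Lemma~\ref{lem:sum} follow the usual regret calculation \cite{jaksch,azar}.

\textbf{Vector Payoffs.} Scalarization of equilibria in normal-form games goes back to \cite{rigby}. Strictly positive weights for efficient points of linear programs are classical \cite{evans,isermann}, and \cite{mifrani} applies them to vector-valued MDPs. The replacement of a mixture of policies by a Markov policy in Appendix~\ref{app:scalar} is due to Derman and Strauch \cite{derman}.

\section{Proofs for Section~\ref{sec:concepts}}\label{app:scalar}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
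\emph{Inclusions $\supseteq$.} A nonnegative nonzero gain has positive inner product with every $\lambda\in\Delta_M^\circ$. A gain that is positive in all coordinates has positive inner product with every $\lambda\in\Delta_M$. A Nash equilibrium for the respective weights admits no such gain.

\emph{Inclusions $\subseteq$.} Fix $\pi$ and a player $k$. Against $\pi_{-k}$, this player faces an MDP with vector rewards. Let $K$ be the convex cone generated by the gains of its finitely many deterministic Markov policies. Then $K$ is closed.

Every nonzero point of $K$ is a positive multiple of the gain of a Markov deviation. Indeed, it is a positive multiple of the expected gain from drawing a deterministic policy at random before play. Let $\pi_{k,h}'(\cdot\mid s)$ be the conditional law of the player's action at step $h$ under this mixture, given $s_h=s$, and choose it arbitrarily if $s$ has probability zero. If $s_h$ has the same law under the mixture and under $\pi_k'$, then so does the state-action pair at step $h$, and hence so does $s_{h+1}$. By induction, the two have the same expected rewards.

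If $\pi$ is a PNE, it follows that $K$ misses the compact set $\Delta_M$. Strict separation gives $\mu$ with $\sup_{x\in K}\mu^\top x<\min_i\mu_i$. If $\pi$ is a WPNE, then $K$ misses the open positive orthant, and separation gives $\mu\ne0$ with $\sup_{x\in K}\mu^\top x\le\mu^\top y$ for all $y$ in that orthant. A finite supremum of a linear function over a cone is zero. So $\mu^\top x\le0$ on $K$, with $\mu$ strictly positive in the first case and nonnegative in the second.

Take $\lambda_k=\mu/\sum_i\mu_i$. No deterministic deviation increases the $\lambda_k$-scalarized value. Since the scalarized MDP has a deterministic optimal policy, $\pi_k$ is a best response. Doing this for each player gives $\Lambda$.
\end{proof}

\section{Proofs for Section~\ref{sec:learning}}\label{app:learning}

Lemma~\ref{lem:conc} contains all the probability in the proof. Lemmas~\ref{lem:error} and~\ref{lem:sum} are deterministic consequences of it.

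\paragraph{Notation.} Put
\[
c=H\sqrt{SL/2},\qquad w_h^t(s,a)=\frac{c}{\sqrt{n_h^t(s,a)\vee1}}\quad(t\in[T+1]).
\]
The radius $w_h^t$ is nonincreasing in $t$, and $c\ge H$ because $L\ge\log32>2$. A \emph{reward coordinate} $r$ is one of the $NM$ entries of the players' reward vectors, or the zero reward. Its estimate is $\hat r^t$. The function $\bar V_{h+1}^t$ takes values in $[0,H-h]$ and is determined before episode $t$.

\begin{lemma}[Concentration]\label{lem:conc}
There is an event $\mathcal E$ of probability at least $1-\delta$ on which, at every triple $(h,s,a)$,
\begin{equation}\label{eq:backup}
\bigl|(\hat r_h^t+\hat P_h^tf)-(r_h+P_hf)\bigr|\le w_h^t
\end{equation}
for all $t\in[T+1]$, all reward coordinates $r$ and all $f:\mathcal S\to[0,H-1]$, and
\begin{equation}\label{eq:noise}
\sum_{t:\,(s_h^t,a_h^t)=(s,a)}\Bigl(P_h\bar V_{h+1}^t(s,a)-\bar V_{h+1}^t(s_{h+1}^t)\Bigr)\le c\sqrt{n_h^{T+1}(s,a)}.
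\end{equation}
\end{lemma}

\begin{proof}
Fix a triple. Consider the following functions of an observation made there, which we call tests. In them, $s'$ is the next state and $t$ is the episode of the visit.
\begin{itemize}
\item $R+f(s')$, where $R$ is the observed value of a reward coordinate and $f\in\{0,H-1\}^{\mathcal S}$.
\item $\bar V_{h+1}^t(s')$.
\end{itemize}
There are at most $(NM+1)2^S+1\le3NM2^S$ tests. Each takes values in $[0,H]$ and is known before the observation is drawn.

For a given test, let $X_j$ be its value at the $j$th visit minus its conditional mean given the history just before that observation. Set $X_j=0$ if there is no $j$th visit. Whether a step is the $j$th visit is known before its observation is drawn, so the $X_j$ are martingale differences satisfying the hypothesis of \eqref{eq:azuma}. Thus $|X_1+\dots+X_n|\le c\sqrt n$ except with probability $2e^{-SL}$. Let $\mathcal E$ be the event that this bound holds for all triples, all tests and all $n\in[T]$. Since $2e^{-L}\le1$,
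\[
\Pr(\mathcal E^c)\le HSA\cdot3NM2^S\cdot T\cdot2e^{-SL}\le12NMSAHT\,e^{-L}\le\delta .
\]

On $\mathcal E$, the last test gives \eqref{eq:noise}. If $n=n_h^t(s,a)\ge1$, dividing the bounds for the other tests by $n$ gives \eqref{eq:backup} at the vertices of the cube $[0,H-1]^{\mathcal S}$. The expression inside the absolute value is affine in $f$, so the bound holds on the whole cube. If $n=0$, both backups lie in $[0,H]$ and $w_h^t=c\ge H$.
\end{proof}

\paragraph{The two-sided Bellman inequality.} In Algorithm~\ref{alg} we have $\Phi_h^t=\min\{H,2w_h^t\}$ and $\Psi_h^t\le\Phi_h^t/H$, so the total bonus is $\min\{H+1,(2+2/H)w_h^t\}$. The cap at $H+1$ has no effect, because $\bar Q_h^t$ is already capped at $H-h+1$. Therefore
\[
\bar Q_h^t=\min\bigl\{H-h+1,\ (2+2/H)w_h^t+\hat P_h^t\bar V_{h+1}^t\bigr\}.
\]
On $\mathcal E$, applying \eqref{eq:backup} to the zero reward gives $|(\hat P_h^t-P_h)\bar V_{h+1}^t|\le w_h^t$. As $2\le2+2/H\le4$, we obtain, for all $t\in[T]$ and $h\in[H]$,
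\begin{equation}\label{eq:sandwich}
\min\{H-h+1,\ w_h^t+P_h\bar V_{h+1}^t\}\ \le\ \bar Q_h^t\ \le\ 5w_h^t+P_h\bar V_{h+1}^t .
\end{equation}

\begin{lemma}[Every exploration value bounds the final error]\label{lem:error}
Let $V_h(s)$ and $\hat V_h(s)$ be the expected total rewards from state $s$ at step $h$ in $\G$ and $\hat\G$, for any joint policy $\pi$ and any reward coordinate $r$. On $\mathcal E$, we have $|V_h-\hat V_h|\le\bar V_h^t$ for all $t\in[T]$ and $h\in[H+1]$.
\end{lemma}

\begin{proof}
Fix $t$. Both sides vanish at step $H+1$. Assume the bound at step $h+1$, and consider the action values
\[
Q_h=r_h+P_hV_{h+1},\qquad \hat Q_h=\hat r_h^{T+1}+\hat P_h^{T+1}\hat V_{h+1}.
\]
By \eqref{eq:backup} for the final model with $f=\hat V_{h+1}$, followed by the induction hypothesis,
\[
|Q_h-\hat Q_h|\le w_h^{T+1}+P_h|V_{h+1}-\hat V_{h+1}|\le w_h^t+P_h\bar V_{h+1}^t .
\]
Both action values lie in $[0,H-h+1]$, so their difference is also at most $H-h+1$ in absolute value. The left side of \eqref{eq:sandwich} now gives $|Q_h-\hat Q_h|(s,a)\le\bar Q_h^t(s,a)\le\bar V_h^t(s)$. Averaging over the action that $\pi$ takes at $(h,s)$ completes the induction.
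\end{proof}

\begin{lemma}[The exploration values have a small sum]\label{lem:sum}
On $\mathcal E$, $\sum_{t=1}^T\bar V_1^t(s_1)\le8H^2S\sqrt{ALT}$.
\end{lemma}

\begin{proof}
Write $\bar V_1^t(s_1)$ as the sum over $h$ of $\bar V_h^t(s_h^t)-\bar V_{h+1}^t(s_{h+1}^t)$, and charge each term to the triple $(h,s,a)=(h,s_h^t,a_h^t)$. The action is greedy, so by the right side of \eqref{eq:sandwich} this term is at most
\[
5w_h^t(s,a)+\bigl(P_h\bar V_{h+1}^t(s,a)-\bar V_{h+1}^t(s_{h+1}^t)\bigr).
\]
By \eqref{eq:noise}, a triple visited $n$ times is charged at most
\[
5c\sum_{j=0}^{n-1}\frac1{\sqrt{j\vee1}}+c\sqrt n\le11c\sqrt n,
\]
where we used $\sum_{j=1}^mj^{-1/2}\le2\sqrt m-1$ for $m\ge1$. The $HSA$ triples share $HT$ visits. By Cauchy--Schwarz, the total charge is at most
\[
11c\sqrt{HSA\cdot HT}=\frac{11}{\sqrt2}H^2S\sqrt{ALT}\le8H^2S\sqrt{ALT}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
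Work on $\mathcal E$. A minimum is at most an average, so Lemma~\ref{lem:sum} gives $\gamma\le8H^2S\sqrt{AL/T}$. Lemma~\ref{lem:error}, applied to an episode attaining the minimum, gives $\|\mathbf V_k^\pi-\hat{\mathbf V}_k^\pi\|_\infty\le\gamma$ for all $\pi$ and $k$. This proves item~1.

Each coordinate of each gain therefore differs by at most $2\gamma$ between $\G$ and $\hat\G$. So do weighted averages and minima of the coordinates, and so do their suprema over deviations and players. Hence every scalarized Nash gap, as well as $\WPNG$, differs by at most $2\gamma$ between the two games. Together with \eqref{eq:gaps}, this proves items~2 and~3. Finally, $T\ge256H^4S^2AL/\epsilon^2$ implies $2\gamma\le\epsilon$, and the last assertion is item~2 with $\alpha=0$.
\end{proof}

\end{document}
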